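# The Minimax Regret of Best-of-K Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Best-of-K game of Simchowitz, Jamieson and Recht, a player repeatedly picks $k$ of $n$ dependent arms and earns the largest of their values. We ask what it is worth to see all $k$ values when every query counts toward regret. For $n\ge 200k$ we determine the minimax regret against the best subset, up to absolute constants. It is

$$2^{-k}\sqrt{HT},\qquad H=\binom nk\Big(1+\frac{k\ln n}{n}\Big),$$

at every horizon $T\ge H$, for both stochastic and adversarial rewards. This is exponentially smaller in $k$ than the regret obtained by treating each subset as an arm. The upper bound rests on a decomposition of the maximum into partially observable pieces, which behave on every input as though they were orthogonal. The restriction on $n$ is necessary up to its constant. When $n\le4k$, the regret at long horizons is at least $\sqrt{(4/3)^{n-k}T}/(56n)$, and this exceeds the formula exponentially at every fixed ratio $n/k\in(1,4)$.

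## 1 Introduction

Simchowitz, Jamieson and Recht [1] showed that, when arms are dependent, finding the $k$-subset with the largest expected maximum can require examining all $\binom nk$ subsets. Their lower bound is smaller by a factor $4^k$ under *semi-bandit* feedback, which reveals every value in the queried set, than under *bandit* feedback, which reveals only the maximum. They left matching semi-bandit upper bounds open.

This paper asks whether a player who is charged for each query can collect such a saving. The answer depends on the ratio $n/k$. Above a constant ratio the saving is available for every reward sequence, apart from a logarithmic correction which we determine. Below the ratio $4$ it is not.

### 1.1 Motivation

Suppose that each incoming task is sent to $k$ of $n$ solvers, and succeeds if any of them succeeds. We see which of the chosen solvers succeeded, and their failures may be correlated in any way. Each observation tells us something about the many teams that overlap the chosen one.

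In a testing phase we could arrange these overlaps as we like. In deployment we must keep to teams that may still be optimal, and they can overlap in an irregular pattern. A regret bound therefore has to share information well under every sampling distribution.

### 1.2 Problem Description

Let $1\le k<n$, $\mathcal S=\binom{[n]}k$ and $M=|\mathcal S|$. In round $t$ the player picks $S_t\in\mathcal S$, observes $(x_{t,i})_{i\in S_t}$, and earns $\max_{i\in S_t}x_{t,i}$. The regret is

$$\max_{S\in\mathcal S}\ \mathbb E\sum_{t=1}^T\Big(\max_{i\in S}x_{t,i}-\max_{i\in S_t}x_{t,i}\Big).$$

We write $R_T^{\rm sto}$ for its minimax value when the $x_t$ are i.i.d. from an arbitrary law on $\{0,1\}^n$. We write $R_T^{\rm adv}$ for its minimax value over fixed sequences in $[0,1]^n$. Then $R_T^{\rm sto}\le R_T^{\rm adv}$. The player knows $T$, and computation is unrestricted.

Throughout, $H=M(1+k\ln n/n)$. For binary $x$ we put $u_i=1-2x_i$ and $u^I=\prod_{i\in I}u_i$.

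### 1.3 Related Work

Regret polynomial in $n$ and $k$ is known in several easier versions of the game:

- against a $(1-1/e)$ fraction of the optimum [2, 3];
- against the best single arm [4];
- for independent arms [5, 6];
- when the maximum is replaced by a sum [7].

For dependent arms and the exact optimum, the best bound of order $\sqrt T$ known to us is $O(\sqrt{MT})$. It comes from running INF [8] on the subsets. A lower bound $\sqrt{2^{-O(k)}MT}$ is noted in [1], and Han, Wang and Chen [9] prove related bounds for nonlinear rewards under bandit feedback. The closest recent result is due to Cesa-Bianchi and Papini [10]. When a winning arm and its value are observed, they place the regret between $\Omega(\sqrt{2^{-k}MT})$ and $O(\sqrt{MT})$.

We borrow several tools. Estimating the probability of an all-zero vector through parities is familiar from population recovery [11]. Optimistic loss estimates and our basic averaging argument come from [12]. Tuning a Tsallis exponent to obtain the right logarithm follows [13], and a similar logarithm appears for groups of experts in [14]. Our cutoff based on all derivatives of a polynomial is inspired by localization in Malliavin calculus and by Kane's mollifiers [15].

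### 1.4 Our Contributions

- We prove that $R_T^{\rm sto}$ and $R_T^{\rm adv}$ are both within absolute constants of $2^{-k}\sqrt{HT}$, whenever $n\ge200k$ and $T\ge H$ (Theorems 2.1 and 3.1).
- We decompose the maximum into pieces that enjoy square-root cancellation on every input (Proposition 3.3). This also gives an approximate inclusion-exclusion bound for arbitrary families of marginals (Theorem 2.2).
- We show that the formula fails below the ratio $n/k=4$. There the coefficient of $T$ in the squared regret lies between $(4/3)^{n-k}$ and $2^{n-k}$, up to polynomial factors (Theorems 3.2 and 4.1).

## 2 Lower Bound for Dependent Arms

The construction of [1] biases the parity of one hidden $k$-set. Only that set reveals the bias, which leads to regret $2^{-k}\sqrt{MT}$.

We also consider biasing the parities of all $k$ subsets of size $k-1$ inside the hidden set. About $kn$ queries now carry some signal, so an untargeted query tests many candidates at once. However, each query tests promising and unpromising candidates together. The player cannot focus on the hidden set until its likelihood ratio is polynomial in $k$, and this costs a logarithm.

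**Theorem 2.1 (Dependent).** There is an absolute constant $c>0$ such that, for $n\ge200k$ and $T\ge H$,

$$R_T^{\rm sto}\ge c\,2^{-k}\sqrt{HT}.$$

The proof is in Appendices C and D. The logarithmic term matters only when $n$ is of smaller order than $k\ln k$. For larger $n$, the construction of [1] is optimal up to a constant.

### 2.1 Comparison with Known Upper Bounds

The bound $O(\sqrt{MT})$ exceeds Theorem 2.1 by a factor of about $2^k$. We will show that the lower bound is the correct one.

The lower bound of [10] uses binary rewards, on which their feedback is equivalent to the marked-bandit feedback of [1]. Together with Theorem 3.1, it separates the two feedback models. For $n\ge200k$ and large $T$, the minimax regret with marked feedback is larger by a factor $\Omega(2^{k/2}/\sqrt{1+\ln k})$.

### 2.2 How Much Can Unknown Marginals Hide?

Section 2.2 of [1] shows that $(k-1)$-wise independence fixes the expected maximum up to an exponentially small error. Approximate inclusion-exclusion [16] treats the case where all marginals up to a given order are known. A player who keeps regret low may instead learn an irregular collection of marginals.

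**Theorem 2.2.** Let $\mathcal K$ be any family of subsets of $[k]$. If two laws $\nu,\nu'$ on $\{0,1\}^k$ have the same marginal on each $Z\in\mathcal K$, then

$$\Big|\mathbb E_\nu\max_iX_i-\mathbb E_{\nu'}\max_iX_i\Big|\le 2^{2-k}\Big(\sum_{Z\subseteq[k],\ Z\notin\mathcal K}100^{\,k-|Z|}\Big)^{1/2}.$$

Expanding in parities gives a bound proportional to the number of unknown marginals. Theorem 2.2 replaces that number by the square root of a weighted count. The proof is in Appendix A.3.

## 3 Best of K with Adversarial Rewards

### 3.1 Results

**Theorem 3.1 (Many Arms).** If $n\ge200k$, then for every $T$,

$$R_T^{\rm adv}\le\Big(22+600\sqrt{\frac{k\ln n}{n}}\Big)2^{-k}\sqrt{MT}\le601\cdot2^{-k}\sqrt{HT}.$$

A simpler estimator gives a bound with no restriction on $n$.

**Theorem 3.2 (Any Number of Arms).** For all $k<n$ and $T$,

$$R_T^{\rm adv}\le11n\,2^{-k}\sqrt{\binom{n+k}{k}T}\le 11n\sqrt{2^{n-k}T}.$$

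Both proofs estimate the loss $\ell_S(x)=1-\max_{i\in S}x_i$. Suppose that the query $U$ is drawn from a distribution $\pi$ on $\mathcal S$, and let $q(Z)=\mathbb P(Z\subseteq U)$. For binary $x$ we have $\ell_S=2^{-k}\sum_{Z\subseteq S}u^Z$. This suggests the estimator

$$2^{-k}\sum_{Z\subseteq S}u^Z\,\frac{\mathbf 1\{Z\subseteq U\}}{q(Z)}.\tag{1}$$

Its terms are orthogonal when $x$ is uniformly random, but an adversary can align them.

**Remark 3.1.** This alignment is a real obstacle. By [17], there are at least $M/(2n)^d$ sets in $\mathcal S$ of which no two share $k-d$ arms. Let $\pi$ be uniform on them and let $x=0$. The second moment of (1), averaged over $S\sim\pi$, is then at least $4^{-k}M\binom kd^2/(2n)^d$. For $d=\lfloor k/(2\sqrt n)\rfloor$, this is at least $2^d\,4^{-k}M$.

We therefore replace the parities by functions adapted to $\pi$.

**Proposition 3.3 (Decomposition).** Let $(v_I)_{I\subseteq[k]}$ be vectors in a Euclidean space. There are functions $g_I:\{\pm1\}^k\to\mathbb R$, with $g_I$ not depending on the coordinates in $I$, such that for every $u$,

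$$\sum_Ig_I(u)=2^k\,\mathbf 1\{u=(1,\dots,1)\}\qquad\text{and}\qquad\Big\|\sum_Ig_I(u)v_I\Big\|^2\le4\sum_I100^{|I|}\|v_I\|^2.$$

**Lemma 3.4 (Estimators).** Let $\pi$ have full support and let $S\in\mathcal S$. There is a function $h_S$ of $(U,x_U)$ such that, for every $x\in[0,1]^n$,

$$\mathbb E\,h_S=\ell_S(x),\qquad \mathbb E\,h_S^2\le V_S:=4^{1-k}\sum_{Z\subseteq S}\frac{100^{\,k-|Z|}}{q(Z)}.\tag{2}$$

There is another estimator for which the same holds with

$$V_S:=(k+1)4^{-k}\sum_{Z\subseteq S}\binom{k}{|Z|}\frac1{q(Z)}.\tag{3}$$

Proposition 3.3 is proved in Appendix A. The other results of this section are proved in Appendix B.

### 3.2 Algorithm

We run follow-the-regularized-leader on $\mathcal S$ with a sum of Tsallis regularizers. Given parameters $\eta_j>0$ and $\beta_j\in(0,1/2]$, define

$$r(p)=-\sum_j\frac{p^{1-\beta_j}}{\eta_j\beta_j(1-\beta_j)},\qquad \eta(p)=\frac1{p\,r''(p)}\le\min_j\eta_jp^{\beta_j}.\tag{4}$$

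The estimates $h_S$ can be very negative. We clip them, and subtract enough to keep them optimistic.

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose the distribution $\pi_t$ that minimizes $\sum_S\big[\pi(S)\sum_{s<t}\hat\ell_{s,S}+r(\pi(S))\big]$.
2. Play $S_t\sim\pi_t$.
3. For each $S$, compute $h_S$ and $V_S$ from Lemma 3.4 with $\pi=\pi_t$. With $\eta=\eta(\pi_t(S))$, set

$$\hat\ell_{t,S}=\begin{cases}\max\{h_S,-\tfrac1{6\eta}\}-\tfrac32\eta V_S&\text{if }\eta^2V_S\le\tfrac19,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Since $r'(p)\to-\infty$ as $p\to0$, each $\pi_t$ has full support. For Theorem 3.1 we use two regularizers. The exponent $\beta_1=1/2$ pays for the term $Z=S$ in (2), and $\beta_2=1/(4\ln n)$ pays for the terms shared between sets.

## 4 Lower Bound for Few Arms

When $n/k$ is small, an adversary gains by forcing the player to spend $k-d$ slots on known arms. This leaves only $\binom{n-k+d}{d}$ candidates, but it raises the factor $4^{-k}$ to $4^{-d}$. The best choice is $d\approx(n-k)/3$, which is less than $k$ when $n<4k$.

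**Theorem 4.1 (Few Arms).** If $k<n\le4k$ and $T\ge4k\,8^n$, then

$$R_T^{\rm sto}\ge\frac1{56n}\sqrt{(4/3)^{n-k}\,T}.$$

To compare this with Theorem 3.1, note that

$$4^{-k}M=(4/3)^{n-k}\,\mathbb P\big(\mathrm{Bin}(n,1/4)=k\big).$$

The probability is exponentially small in $n$ at every fixed ratio $n/k\in(1,4)$. The constant $200$ in Theorem 3.1 therefore cannot be replaced by any number below $4$.

We do not locate the transition within $[4,200]$, and we do not determine the exact exponential rate below it. Is the transition at $4$, with rate $(4/3)^{n-k}$ below? Proposition 3.3 with $3$ in place of $100$ would give both answers, up to polynomial factors.

## Appendix A: Proof of the Decomposition

### A.1 A Cutoff for One Degree

For a function $\varphi$ on $\{\pm1\}^k$, write $\varphi=\sum_J\hat\varphi(J)u^J$. Let $\mathsf E_I\varphi$ be its average over the coordinates in $I$, and let $\mathsf E\varphi=\hat\varphi(\emptyset)$. Then

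$$u^I\,\mathsf E_I\varphi(u)=\sum_{J\cap I=\emptyset}\hat\varphi(J)\,u^{I\cup J}.\tag{5}$$

The next lemma makes a homogeneous polynomial bounded. It does so by adding, to each monomial, small multiples of the monomials that contain it.

**Lemma A.1.** Let $d\ge1$ and $\varepsilon>0$, and let $(c_I)_{|I|=d}$ be vectors in a Euclidean space. There is a real function $\varphi$ with $\hat\varphi(\emptyset)=1$ and $|\hat\varphi(J)|\le\varepsilon/2$ for $J\ne\emptyset$, such that for every $u$,

$$\Big\|\sum_{|I|=d}c_I\,u^I\,\mathsf E_I\varphi(u)\Big\|^2\le\Big(1+\frac1\varepsilon\Big)\Big(\frac{81}8\Big)^d\sum_{|I|=d}\|c_I\|^2.$$

*Proof.* Let $\sigma^2=\sum_I\|c_I\|^2$. If $\sigma=0$, take $\varphi=1$. Otherwise let $P(u)=\sum_Ic_Iu^I$, and write $\partial_JP$ for its mixed partial derivative in the coordinates of $J$. Put

$$\lambda=9^d\sigma^2/\varepsilon,\qquad Q(u)=\lambda+\sum_{J\subseteq[k]}8^{|J|}\|\partial_JP(u)\|^2.$$

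Parseval's identity gives $\mathsf EQ=\lambda+9^d\sigma^2=(1+\varepsilon)\lambda$.

Set $\rho=\sqrt{8/9}$. Given $u$, let $Y\in\{\pm1\}^k$ have independent coordinates with $\mathbb P(Y_i=y)=(1+\rho u_iy)/2$. Write $\mathsf Tf(u)=\mathbb Ef(Y)$.

**Step 1: $\mathsf T(1/Q)\le(9/8)^d/Q$ pointwise.** Let $F(u)$ be the vector whose components are $\sqrt\lambda$ and $F_J=8^{|J|/2}\partial_JP(u)$, so that $Q=\|F\|^2$. Fix $u$, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. Put $Q_i=Q(u^{(i)})$ and $\delta_i=F(u)-F(u^{(i)})$.

The component $J$ of $\delta_i$ is zero if $i\in J$. Otherwise it equals $2u_i8^{|J|/2}\partial_{J\cup\{i\}}P(u)$. Hence

$$\|\delta_i\|^2=\frac12\sum_{J\ni i}\|F_J\|^2,\qquad\sum_i\langle F,\delta_i\rangle=2\sum_J(d-|J|)\|F_J\|^2.\tag{6}$$

The second identity is Euler's formula, since $\partial_JP$ is homogeneous of degree $d-|J|$.

The components $F_J$ with $J\ni i$ do not depend on $u_i$, so $\|\delta_i\|^2\le Q_i/2$. Also $|\sqrt Q-\sqrt{Q_i}|\le\|\delta_i\|$. Together these give

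$$(Q-Q_i)^2\le\|\delta_i\|^2(2+2^{-1/2})^2Q_i\le8\|\delta_i\|^2Q_i.$$

Using $Q-Q_i\le2\langle F,\delta_i\rangle$, we obtain

$$\frac Q{Q_i}-1=\frac{Q-Q_i}{Q}+\frac{(Q-Q_i)^2}{QQ_i}\le\frac{2\langle F,\delta_i\rangle+8\|\delta_i\|^2}{Q}.$$

By (6), the right side sums over $i$ to $4d(Q-\lambda)/Q\le4d$.

Let $\mathcal Lf(u)=\frac12\sum_i(f(u^{(i)})-f(u))$. We have shown that $\mathcal L(1/Q)\le2d/Q$. The semigroup $e^{s\mathcal L}$ preserves pointwise inequalities, so

$$\frac{\mathrm d}{\mathrm ds}e^{s\mathcal L}(1/Q)\le2d\,e^{s\mathcal L}(1/Q).$$

Thus $e^{s\mathcal L}(1/Q)\le e^{2ds}/Q$. The claim follows because $\mathsf T=e^{s\mathcal L}$ when $e^{-s}=\rho$.

**Step 2: Construction of $\varphi$.** Let $\psi=\sqrt{\lambda/Q}\in(0,1]$ and $\varphi=\mathsf T\psi/\mathsf E\psi$. Jensen's inequality gives $\mathsf E\psi\ge(1+\varepsilon)^{-1/2}$. We have $\hat\varphi(\emptyset)=1$, and for $J\ne\emptyset$,

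$$|\hat\varphi(J)|\le\frac{|\hat\psi(J)|}{\mathsf E\psi}\le\frac{\mathsf E(1-\psi)}{\mathsf E\psi}\le\sqrt{1+\varepsilon}-1\le\frac\varepsilon2.$$

**Step 3: The pointwise bound.** Fix $u$ and put $\zeta_i=u_i/(1+\rho u_iY_i)$. Averaging over $u_i$ removes the factor $1+\rho u_iy_i$ from the kernel of $\mathsf T$. Hence $u^I\mathsf E_I\mathsf T\psi(u)=\mathbb E[\psi(Y)\zeta^I]$, and so

$$\sum_Ic_Iu^I\,\mathsf E_I\varphi(u)=\frac{\mathbb E[\psi(Y)P(\zeta)]}{\mathsf E\psi}.$$

The $\zeta_i$ are independent, with mean $u_i$ and variance $\rho^2/(1-\rho^2)=8$. Expanding $P$ around $u$ therefore gives $\mathbb E\|P(\zeta)\|^2=Q(u)-\lambda$. By Cauchy–Schwarz and Step 1, the squared norm of the last display is at most

$$(1+\varepsilon)\,\lambda\,\mathsf T(1/Q)(u)\,Q(u)\le(1+\varepsilon)\lambda(9/8)^d.$$

Substituting the value of $\lambda$ finishes the proof. ∎

### A.2 Proof of Proposition 3.3

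We choose numbers $a_I$ and functions $\varphi_0,\dots,\varphi_k$ by increasing degree. Start with $a_\emptyset=1$ and $\varphi_0=1$. For $|I|=d\ge1$, set

$$a_I=1-\sum_{\emptyset\ne J\subsetneq I}a_J\,\hat\varphi_{|J|}(I\setminus J).$$

Then take $\varphi_d$ from Lemma A.1, with $c_I=a_Iv_I$ and $\varepsilon=2\cdot3^{-d}$. By induction on $d$,

$$|a_I|\le1+\sum_{j=1}^{d-1}\binom dj(3/2)^j3^{-j}\le(3/2)^d.$$

By (5) and the choice of $a_I$, every Fourier coefficient of $\sum_Ia_Iu^I\mathsf E_I\varphi_{|I|}$ equals $1$. This function is therefore $\prod_i(1+u_i)$.

Define $g_I=a_Iu^{[k]\setminus I}\mathsf E_I\varphi_{|I|}$, which does not depend on the coordinates in $I$. Multiplying by $u^{[k]}$ leaves $\prod_i(1+u_i)$ unchanged, so $\sum_Ig_I$ has the required value.

Let $W_d=\sum_{|I|=d}\|v_I\|^2$. For $d\ge1$ we have $1+1/\varepsilon\le3^d$, so Lemma A.1 gives

$$\Big\|\sum_{|I|=d}g_I(u)v_I\Big\|^2\le\Big(3\cdot\frac{81}8\cdot\frac94\Big)^dW_d\le75^dW_d.$$

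This also holds for $d=0$. By the triangle inequality and Cauchy–Schwarz,

$$\Big\|\sum_Ig_I(u)v_I\Big\|^2\le\Big(\sum_d(3/4)^d\Big)\sum_d100^dW_d\le4\sum_d100^dW_d.\qquad∎$$

### A.3 Proof of Theorem 2.2

Apply Proposition 3.3 with the scalars $v_I=\mathbf 1\{[k]\setminus I\notin\mathcal K\}$. We have $1-\max_ix_i=2^{-k}\sum_Ig_I(u)$. Each term with $v_I=0$ has the same expectation under $\nu$ and $\nu'$. The remaining terms sum to at most $2^{1-k}(\sum_I100^{|I|}v_I^2)^{1/2}$ in absolute value, at every $u$. The two expectations differ by at most twice this amount. ∎

## Appendix B: Analysis for the Upper Bounds

### B.1 Proof of Lemma 3.4

First let $x$ be binary. Apply Proposition 3.3 on the coordinates of $S$, with the vectors

$$v_I(U)=\frac{\mathbf 1\{S\setminus I\subseteq U\}}{q(S\setminus I)}\in L^2(\pi).$$

They satisfy $\mathbb Ev_I=1$ and $\|v_I\|^2=1/q(S\setminus I)$. Put $h_S=2^{-k}\sum_Ig_I(u)v_I(U)$. Whenever $v_I(U)\ne0$, the function $g_I$ depends only on observed coordinates. The two conclusions of the proposition give (2).

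For (3), use the estimator (1). Apply Cauchy–Schwarz with the weights $1/\binom k{|Z|}$, which sum to $k+1$.

For $x\in[0,1]^n$, let $x^{(s)}_i=\mathbf 1\{x_i>s\}$. Then $\ell_S(x)=\int_0^1\ell_S(x^{(s)})\,\mathrm ds$. We integrate the binary estimator over $s$, and Jensen's inequality preserves the bound on its second moment. ∎

### B.2 A Guarantee for General Estimators

**Lemma B.1.** The regret of Algorithm 1 is at most

$$\sum_j\frac{M^{\beta_j}}{\eta_j\beta_j(1-\beta_j)}+7T\sup_\pi\sum_S\pi(S)\,\eta(\pi(S))\,V_S,$$

where the supremum is over distributions of full support.

*Proof.* Fix $t$ and $S$, condition on the past, and drop the subscripts. We claim that

$$\ell-3\eta V\le\mathbb E\hat\ell\le\ell,\qquad\hat\ell\ge-\frac1{3\eta},\qquad\mathbb E\hat\ell^2\le\frac94V.\tag{7}$$

If $\eta^2V>1/9$, then $\hat\ell=0$ and $0\le\ell\le\sqrt V\le3\eta V$, so (7) holds.

Otherwise, the inequality $(|h|-b)_+\le h^2/(4b)$ with $b=1/(6\eta)$ shows that clipping raises the mean by at most $\frac32\eta V$. Clipping does not increase $|h|$. Finally, $\frac32\eta V\le\min\{\frac1{6\eta},\frac12\sqrt V\}$. These three facts give (7).

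Let $\Psi(\pi)=\sum_Sr(\pi(S))$, and let $B(p',p)=r(p')-r(p)-r'(p)(p'-p)$. The standard bound for follow-the-regularized-leader [18, Theorem 28.5] states that, for every distribution $\pi^*$,

$$\sum_t\langle\pi_t-\pi^*,\hat\ell_t\rangle\le\Psi(\pi^*)-\Psi(\pi_1)+\sum_{t,S}\Big[\big(\pi_t(S)-\pi_{t+1}(S)\big)\hat\ell_{t,S}-B\big(\pi_{t+1}(S),\pi_t(S)\big)\Big].$$

Since $\Psi\le0$ and $\pi_1$ is uniform, $\Psi(\pi^*)-\Psi(\pi_1)$ is at most the first term in the lemma.

Write $p=\pi_t(S)$. On $(0,2p]$ we have $r''\ge2^{-3/2}r''(p)\ge1/(3p\eta)$. The concave function $p'\mapsto(p-p')\hat\ell-B(p',p)$ thus has derivative at most $-\hat\ell-1/(3\eta)\le0$ at $p'=2p$. Its maximum is attained on $[0,2p]$, where $B(p',p)\ge(p'-p)^2/(6p\eta)$. Each bracket is therefore at most $\frac32p\eta\hat\ell^2$.

Let $\pi^*$ be the point mass on the best set, take expectations, and apply (7). The lemma follows since $3+\frac32\cdot\frac94<7$. ∎

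### B.3 Specializing the Results

*Proof of Theorem 3.1.* Use the estimator (2), with $\beta_1=1/2$ and $\beta_2=\beta=1/(4\ln n)$. Fix $d\ge1$. We have

$$\sum_{|Z|=k-d}q(Z)=\binom kd\le k^d,\qquad\binom n{k-d}\le M\Big(\frac k{n-k}\Big)^d.$$

Since $\pi(S)\le q(Z)$ whenever $Z\subseteq S$, Hölder's inequality gives

$$\sum_{|Z|=k-d}\ \sum_{S\supseteq Z}\frac{\pi(S)^{1+\beta}}{q(Z)}\le\sum_{|Z|=k-d}q(Z)^\beta\le\binom n{k-d}^{1-\beta}\binom kd^\beta\le M^{1-\beta}\Big(\frac{e^{1/4}k}{n-k}\Big)^d.$$

For $n\ge200k$ we have $100e^{1/4}k/(n-k)\le130k/n\le0.65$. The powers of this quantity with $d\ge1$ sum to at most $400k/n$.

Now apply (4), with $j=1$ for the term $Z=S$ in (2) and $j=2$ for the other terms. Since $\sum_S\sqrt{\pi(S)}\le\sqrt M$, we get

$$\sum_S\pi(S)\eta(\pi(S))V_S\le4^{1-k}\Big(\eta_1\sqrt M+400\,\frac kn\,\eta_2M^{1-\beta}\Big).$$

By Lemma B.1, the regret is at most

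$$\Big(\frac{4\sqrt M}{\eta_1}+28\cdot4^{-k}T\eta_1\sqrt M\Big)+\Big(\frac{8M^\beta\ln n}{\eta_2}+11200\cdot4^{-k}\frac knT\eta_2M^{1-\beta}\Big).$$

Choose $\eta_1$ and $\eta_2$ to minimize the two brackets. The result follows from $2\sqrt{112}<22$ and $2\sqrt{89600}<600$. ∎

*Proof of Theorem 3.2.* Use the estimator (3) and a single regularizer with $\beta_1=1/n$. By Vandermonde's identity,

$$\sum_S\pi(S)V_S=(k+1)4^{-k}\sum_j\binom kj\binom nj\le n4^{-k}\binom{n+k}k.$$

Since $M^{1/n}\le2$, Lemma B.1 bounds the regret by $4n/\eta_1+7T\eta_1n4^{-k}\binom{n+k}k$. Minimizing over $\eta_1$ gives the first inequality. The second follows from $\binom{n+k}k\le2^{n+k}$. ∎

## Appendix C: Lower Bounds from One Parity

**Proposition C.1.** Let $1\le d\le k<n$ and $N=\binom{n-k+d}d$. If $d=k$, let $w=1$ and $T\ge N$. If $d<k$, let $w=1/(4k)$ and $T\ge N^3/w$. Then

$$R_T^{\rm sto}\ge\tfrac1{16}\,2^{-d}\sqrt{wNT}.$$

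The case $d=k$ is the construction of [1].

*Proof.* **Step 1: Construction.** Fix a set $F$ of $k-d$ arms, and put $\varepsilon=\frac14\sqrt{N/(wT)}\le\frac14$. For each $d$-set $J$ disjoint from $F$, define a law $\nu_J$ as follows.

- With probability $1-w$, one uniformly random arm of $F$ equals $1$ and all other arms equal $0$.
- With probability $w$, the arms in $F$ equal $0$. The other arms have density $1-\varepsilon u^J$ with respect to the uniform law.

Define $\nu_0$ in the same way with $\varepsilon=0$.

Under $\nu_J$, the set $F\cup J'$ has expected reward $1-w2^{-d}+w\varepsilon2^{-d}\mathbf 1\{J'=J\}$. Under any of these laws, a set that omits an arm of $F$ has expected reward at most $1-(1-w)/k\le1-3w$. Playing such a set therefore costs at least $2w$.

**Step 2: Change of measure.** Fix an algorithm. Let $m$ be the expected number of rounds under $\nu_0$ in which it omits an arm of $F$. If $d=k$, then $m=0$. If $d<k$ and $m>T/N$, the regret under $\nu_0$ exceeds $2wT/N\ge2\sqrt{wNT}$, and we are done. So assume $m\le T/N$.

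The feedback has the same law under $\nu_0$ and $\nu_J$ unless the query contains $J$. Such a query either equals $F\cup J$ or omits an arm of $F$. By convexity, its feedback has KL divergence at most $-\frac w2\ln(1-\varepsilon^2)\le w\varepsilon^2$. The chain rule shows that $\mathrm{KL}(\mathbb P_0\|\mathbb P_J)$, averaged over $J$, is at most $w\varepsilon^2(T/N+m)\le1/8$.

By Pinsker's and Jensen's inequalities, the expected number of plays of $F\cup J$ under $\nu_J$, averaged over $J$, is at most $T/N+T/4\le3T/4$. Every other play costs at least $w\varepsilon2^{-d}$. Some $\nu_J$ therefore has regret at least $Tw\varepsilon2^{-d}/4$. ∎

*Proof of Theorem 4.1.* Let $b=n-k$ and $d=\lceil b/3\rceil\le k$. Write $p_j=\mathbb P(\mathrm{Bin}(b+d,1/4)=j)$, so that $4^{-d}N=(4/3)^bp_d$.

This binomial has a mode at $d-1$ or $d$, and $p_d/p_{d-1}=(b+1)/(3d)\ge2/3$. Hence $p_d\ge2/(3(n+1))\ge1/(3n)$. Apply Proposition C.1, using $N\le2^n$ and $w\ge1/(4k)\ge1/(4n)$. ∎

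## Appendix D: Proof of Theorem 2.1

Let $k_0$ be a sufficiently large absolute constant. If $k<k_0$ or $n>k^2$, then $H\le(1+k_0)M$, and Proposition C.1 with $d=k$ suffices.

Assume from now on that $k\ge k_0$ and $n\le k^2$. We will show that

$$R_T^{\rm sto}\ge\frac1{72}\,2^{-k}\sqrt{\frac{k\ln k}{n}MT}.\tag{8}$$

Since $\ln k\ge\frac12\ln n$, this bound and Proposition C.1 together prove the theorem.

**Step 1: Construction.** Let $\omega(S,U)$ be the number of $(k-1)$-subsets of $S\cap U$. It equals $k$ if $S=U$, and is at most $1$ otherwise. Below, $Z$ always denotes a set of size $k-1$. We have

$$\sum_S\omega(S,U)=D:=k(n-k+1)\in[kn/2,\,kn],\qquad\sum_{S\supseteq Z}\omega(S,U)\le n.\tag{9}$$

Put

$$a=\frac{\ln k}{10},\qquad\Lambda=k^{1/4},\qquad\varepsilon^2=\frac{Ma}{8DT}.$$

The assumption $T\ge H$ gives $k\varepsilon\le1/2$, and hence $k\varepsilon^2\le a$.

Let $\nu_0$ be uniform on $\{0,1\}^n$, and let $\nu_S$ have density $1-\varepsilon\sum_{Z\subset S}u^Z$ with respect to $\nu_0$. Under $\nu_S$, the expected reward of $U$ is $1-2^{-k}+\varepsilon2^{-k}\omega(S,U)$. Every query other than $S$ thus costs at least $(k-1)\varepsilon2^{-k}$.

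**Step 2: Stopped likelihood ratios.** Fix an algorithm, and include its random seed in the history at time $0$. Define

$$L_S(t)=\prod_{s\le t}\Big(1-\varepsilon\sum_{Z\subseteq S\cap S_s}u_s^Z\Big),\qquad A_S(t)=\varepsilon^2\sum_{s\le t}\omega(S,S_s).$$

Here $L_S(t)$ is the likelihood ratio of the first $t$ rounds under $\nu_S$ against $\nu_0$. Let $\tau_S$ be the first time at which $A_S\ge a$ or $L_S\ge\Lambda$, or $T$ if there is no such time. Then $A_S(\tau_S)\le2a$.

Under $\nu_0$, the characters $u^Z$ are orthonormal with mean zero. Hence $L_S^2e^{-A_S}$ is a supermartingale, and

$$\mathbb P_S\big(L_S(\tau_S)\ge\Lambda\big)\le\frac{\mathbb E_0L_S(\tau_S)^2}{\Lambda}\le\frac{e^{2a}}\Lambda=k^{-1/20}.\tag{10}$$

**Step 3: Few queries become unusually promising.** For a fixed $U\in\mathcal S$, let

$$G_U(t)=\sum_S\omega(S,U)\,L_S(t\wedge\tau_S).$$

Under $\nu_0$ this is a martingale started at $D$. Its increment at time $t$ is $-\varepsilon\sum_{Z\subset S_t}u_t^ZW_Z$, where

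$$W_Z=\sum_{S\supseteq Z}\omega(S,U)L_S(t-1)\mathbf 1\{\tau_S\ge t\}.$$

By (9), $W_Z\le\Lambda n$. Since $k\varepsilon\le1$, the increment is at most $\Lambda n$ in absolute value. Its conditional variance is

$$\varepsilon^2\sum_{Z\subset S_t}W_Z^2\le\Lambda n\,\varepsilon^2\sum_{Z\subset S_t}W_Z\le\Lambda^2n\sum_S\omega(S,U)\,\varepsilon^2\omega(S,S_t)\mathbf 1\{\tau_S\ge t\}.$$

These variances sum over $t$ to at most $2a\Lambda^2nD$.

Freedman's inequality [19] applies to a martingale whose increments are bounded by $b$ and whose conditional variances sum to at most $v$. It states that the martingale ever rises $y$ above its starting value with probability at most $\exp(-y^2/(2v+2by))$.

Call $U$ *bad* if $\max_tG_U(t)>2D$. Since $a\Lambda\ge1$ for large $k$, we obtain

$$\mathbb P_0(U\text{ is bad})\le\exp\Big(-\frac{D}{6a\Lambda^2n}\Big)\le\theta:=\exp\Big(-\frac{\sqrt k}{12a}\Big).$$

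**Step 4: Change of measure.** The query $S_t$ and the event $\{\tau_S\ge t\}$ are determined at time $t-1$. Therefore

$$\sum_S\mathbb E_SA_S(\tau_S)=\mathbb E_0\sum_{t=1}^T\sum_S\varepsilon^2\omega(S,S_t)\,L_S(t-1)\,\mathbf 1\{\tau_S\ge t\}.$$

We bound the right side pathwise. If $S_t$ is not bad, the inner sum is at most $\varepsilon^2G_{S_t}(t-1)\le2D\varepsilon^2$. Such rounds contribute at most $2D\varepsilon^2T=Ma/4$ in total.

Over the remaining rounds, each $S$ contributes at most $\Lambda A_S(\tau_S)\le2a\Lambda$. It contributes nothing unless one of the at most $D$ sets $U$ with $\omega(S,U)>0$ is bad. Hence

$$\frac1M\sum_S\mathbb E_SA_S(\tau_S)\le\frac a4+2a\Lambda D\theta.$$

If $A_S(T)\ge a$, then $A_S(\tau_S)\ge a$ or $L_S(\tau_S)\ge\Lambda$. Markov's inequality and (10) now give

$$\frac1M\sum_S\mathbb P_S\big(A_S(T)\ge a\big)\le\frac14+2\Lambda D\theta+k^{-1/20}\le\frac12.$$

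The last inequality holds for $k\ge k_0$, because $D\le k^3$.

**Step 5: Conclusion.** If $S$ is played at least $T/2$ times, then

$$A_S(T)\ge\frac{k\varepsilon^2T}2=\frac{Ma}{16(n-k+1)}\ge a.$$

By Step 4, some $S$ is therefore played fewer than $T/2$ times with probability at least $1/2$ under $\nu_S$. The regret under this law is at least

$$\frac T4(k-1)\varepsilon2^{-k}\ge\frac{Tk}8\,2^{-k}\sqrt{\frac{M\ln k}{80\,knT}},$$

which proves (8). ∎
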